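# A Short Proof of Bounded Linear Regularity for Split Feasibility Problems under Interior and Polyhedral Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Gao, Li and Yang (J. Math. Anal. Appl., article 127982) showed that a consistent split feasibility problem in normed linear spaces is boundedly linearly regular under each of six conditions involving interior points, polyhedra and finite codimension. We give a short, self-contained proof of their theorem. Two of the conditions need only one convex combination. The other four are treated together, by describing the solution set with finitely many convex inequalities and choosing a weak Slater point at which as few as possible are active. The proof uses no separation theorem, subdifferential calculus or previously known error bound, not even Hoffman's. Under the same conditions, it shows that the regularity constant on a ball grows at most linearly with the radius.

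**Keywords:** Split feasibility problem, Linear regularity, Weak Slater condition, Normed linear spaces

## 1 Introduction

Let $T:X\to Y$ be a bounded linear operator between real normed linear spaces, and let $C\subseteq X$ and $Q\subseteq Y$ be closed convex sets. The split feasibility problem (SFP) asks for a point $x$ with
$$x\in C\quad\text{and}\quad Tx\in Q. \tag{1}$$
We consider only consistent problems, so that $S:=C\cap T^{-1}Q\neq\emptyset$. Neither space is assumed complete, and the range of $T$ need not be closed.

The problem goes back to Censor and Elfving [6], and a standard method for solving it is Byrne's CQ algorithm [4]. Wang, Hu, Li and Yao [14] obtained linear convergence of CQ algorithms in Hilbert spaces from *bounded linear regularity*. This property says that, on each bounded subset of $C$, the distance from $x$ to $S$ is at most a constant times the distance from $Tx$ to $Q$. They also gave sufficient conditions for it [14, Proposition 2.5]. Again in Hilbert spaces, Cegielski, Reich and Zalas [5, Remark 6.7] derived the property when $T$ has closed range and two associated pairs of sets are already known to be boundedly linearly regular.

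For general normed spaces, Wang, Gao, Li and Yang [13, Theorem 4.3] established six sufficient conditions. Their proof passes through a relative regularity condition and its polar forms, a chain rule for normal cones based on an error bound of Zheng [16], and a subdifferential criterion for weak sharp minima [9]. It also needs normed-space versions of the regularity criteria for pairs of sets in [15].

Our purpose is to prove their theorem without these tools. It is pointed out in [13, Remark 4.2] that the inequality $\mathrm d(Tx,Q)\le0$ has no Slater point. This obstacle disappears if the sets are described by affine functions and Minkowski functionals instead. Four of the six conditions then become instances of the weak Slater condition, and the other two have a direct proof of a few lines. The entire argument consists of Lemma 2.1, Proposition 3.1 and the proof of Theorem 4.1. It gives slightly more than [13, Theorem 4.3]: the constant grows at most linearly with $\|x\|$, and in condition (e) the set $C$ may be a generalized polyhedron.

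The underlying ideas are classical. Moving along a segment towards an interior or Slater point is the device of Gubin, Polyak and Raik [7] and Robinson [11, 12]. Euclidean error bounds under mixed polyhedral and interior assumptions, or under a weakened Slater condition, appear in [1, Corollary 3], [2] and [3]. We do not claim the statement of Proposition 3.1 as new, since it can be obtained by combining Robinson's argument with Hoffman's bound [8]. Separating the implicit equalities of a system from its other inequalities is also standard. It occurs in [13, proof of Proposition 4.1], and Peña [10] combines it with duality to estimate Hoffman constants of homogeneous linear systems. Our contribution is the reduction of the SFP to this setting, together with a direct argument in which the choice of the Slater point makes both Hoffman's bound and duality unnecessary.

Section 2 describes the relevant sets by inequalities. Section 3 proves the error bound for such inequalities. Section 4 contains the main theorem, followed by an independent short proof of the abstract criterion [13, Theorem 4.2]. Section 5 concludes.

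## 2 Notations and Preliminaries

In any normed space, $\mathbf B$ is the closed unit ball, $\mathbf B(z,r):=z+r\mathbf B$, and $\mathrm d(\cdot,D)$ is the distance to a set $D$. For subsets $D,H$ of a normed space $Z$, put
$$\operatorname{int}_H D:=\{z\in D:\ \mathbf B(z,\delta)\cap H\subseteq D\text{ for some }\delta>0\}.$$
The relative interior $\operatorname{ri}D$ is obtained by taking for $H$ the closed affine hull $\overline{\operatorname{aff}}D$. A *polyhedron* is the solution set of finitely many continuous affine inequalities. A *generalized polyhedron* is the intersection of a polyhedron with a closed affine subspace. The set $D$ is *finite codimensional* if $Z/\overline{\operatorname{span}}D$ has finite dimension. These conventions agree with [13].

**Definition 2.1.** *Let $L$ be an affine subspace of a normed space, and let $f_1,\dots,f_m:L\to\mathbb R$ be convex Lipschitz functions. A point $z\in L$ is a weak Slater point of this family if $f_i(z)\le0$ for all $i$, with strict inequality whenever $f_i$ is not affine. In this case the family is called a Slater description, on $L$ at $z$, of the set*
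$$\{x\in L:\ f_i(x)\le0\text{ for all }i\}.$$

**Lemma 2.1.** *Let $D$ be a closed convex subset of a normed space $Z$, and let $z\in D$.*

(i) *If $D$ is a generalized polyhedron, or if $z\in\operatorname{ri}D$, then $D$ has a Slater description at $z$ on some affine subspace of $Z$.*

(ii) *If $D$ is a polyhedron, or if $z\in\operatorname{ri}D$ and $D$ is finite codimensional, then $D$ has a Slater description at $z$ on $Z$ itself.*

*Proof.* For polyhedra and generalized polyhedra, use the defining affine inequalities.

Let $z\in\operatorname{ri}D$, and consider the closed linear subspace $H:=\overline{\operatorname{aff}}D-z$. Then $\delta\mathbf B\cap H\subseteq D-z$ for some $\delta>0$. The Minkowski functional
$$p(h):=\inf\{\lambda>0:\ h\in\lambda(D-z)\},\qquad h\in H,$$
is sublinear and at most $\|h\|/\delta$, so it is convex and Lipschitz. As $D$ is closed,
$$D=\{y\in z+H:\ p(y-z)-1\le0\}.$$
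Since $p(0)=0$, this proves (i).

Suppose also that $D$ is finite codimensional. The closed subspace $H+\mathbb Rz$ contains $D$, so $H$ has finite codimension. Choose $e_1,\dots,e_k\in Z$ representing a basis of $Z/H$, and let $\varphi_1,\dots,\varphi_k$ be the corresponding coordinates of the quotient map. They are continuous linear functionals with common kernel $H$, and $\pi y:=y-\sum_i\varphi_i(y)e_i$ is a bounded projection onto $H$. Hence
$$D=\{y\in Z:\ p(\pi(y-z))-1\le0,\ \ \pm\varphi_i(y-z)\le0\text{ for }i=1,\dots,k\},$$
which proves (ii). □

## 3 The Weak Slater Condition

The next proposition is the main step. Given a point, we first correct the constraints that are active at a well-chosen weak Slater point, and then move towards that Slater point to correct the others.

**Proposition 3.1.** *Let $L$ be an affine subspace of $X$, and let $f_1,\dots,f_m:L\to\mathbb R$ be convex Lipschitz functions having a weak Slater point. Put*
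$$\rho(x):=\max\{0,f_1(x),\dots,f_m(x)\},\qquad F:=\{x\in L:\ \rho(x)=0\}.$$
*Then there is $\gamma>0$ such that*
$$\mathrm d(x,F)\le\gamma(1+\|x\|)\rho(x)\quad\text{for each }x\in L. \tag{2}$$

*Proof.* Choose a weak Slater point $z$ for which the active set $I:=\{i:f_i(z)=0\}$ has the fewest elements. Translating the space, or multiplying all the functions by a positive constant, affects only the value of $\gamma$ in (2). We may therefore assume that $z=0$ and that each $f_i$ is $1$-Lipschitz.

Now $L$ is a linear subspace, and $f_i$ is linear for $i\in I$. Fix $\delta>0$ with $f_j(0)\le-\delta$ for all $j\notin I$, and write
$$L=N\oplus M,\qquad N:=\{u\in L:\ f_i(u)=0\text{ for all }i\in I\},\qquad\dim M<\infty.$$

Every unit vector $v\in M$ satisfies $f_i(v)>0$ for some $i\in I$. Otherwise, at the point $\delta v/2$ we would have $f_j\le-\delta/2$ for $j\notin I$ and $f_i\le0$ for $i\in I$. At least one of the latter inequalities would be strict, because $v\notin N$. So $\delta v/2$ would be a weak Slater point with a smaller active set, contrary to our choice.

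By compactness of the unit sphere of $M$ and homogeneity, there is thus $\kappa>0$ such that
$$\|v\|\le\kappa\max_{i\in I}f_i(v)\quad\text{for each }v\in M\setminus\{0\}. \tag{3}$$

Let $x=u+v$ with $u\in N$ and $v\in M$. Since $f_i(v)=f_i(x)$ for $i\in I$, (3) gives $\|v\|\le\kappa\rho(x)$. Set
$$t:=\frac{(1+\kappa)\rho(x)}{\delta},\qquad s:=\frac{u}{1+t}\in N.$$
For $j\notin I$ we have $f_j(u)\le f_j(x)+\|v\|\le t\delta$, and so, by convexity,
$$f_j(s)\le\frac{f_j(u)+tf_j(0)}{1+t}\le0.$$
Hence $s\in F$, and
$$\mathrm d(x,F)\le\|x-s\|=\frac{\|v+tx\|}{1+t}\le\Big(\kappa+\frac{1+\kappa}{\delta}\|x\|\Big)\rho(x).$$
This proves (2). □

## 4 Linear Regularity of the SFP

Throughout this section, $V:=\overline{\operatorname{span}}C$. The following notion comes from [14]; see also [13, Definition 4.1].

**Definition 4.1.** *SFP (1) has the bounded linear regularity property if, for every bounded set $\Omega\subseteq X$, there is $\gamma_\Omega>0$ such that $\mathrm d(x,S)\le\gamma_\Omega\,\mathrm d(Tx,Q)$ for all $x\in\Omega\cap C$.*

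### 4.1 Interior and Polyhedral Conditions

The next theorem contains [13, Theorem 4.3], whose labels we keep. In that paper, condition (e) requires $C$ to be a polyhedron.

**Theorem 4.1.** *Assume that $S\ne\emptyset$ and that one of the following holds:*

(a) *$C$ is a generalized polyhedron and $Q$ is a polyhedron;*

(b) *$Q\subseteq\overline{TV}$ and $TC\cap\operatorname{int}_{\overline{TV}}Q\ne\emptyset$;*

(c) *$TC\cap\operatorname{int}Q\ne\emptyset$;*

(d) *$Q$ is a polyhedron and $T(\operatorname{ri}C)\cap Q\ne\emptyset$;*

(e) *$C$ is a generalized polyhedron, $Q$ is finite codimensional and $TC\cap\operatorname{ri}Q\ne\emptyset$;*

(f) *$Q$ is finite codimensional and $T(\operatorname{ri}C)\cap\operatorname{ri}Q\ne\emptyset$.*

*Then there is $\gamma>0$ such that*
$$\mathrm d(x,S)\le\gamma(1+\|x\|)\,\mathrm d(Tx,Q)\quad\text{for each }x\in C. \tag{4}$$
*In particular, SFP (1) has the bounded linear regularity property.*

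*Proof.* **Conditions (a), (d), (e) and (f).** These are the four ways of pairing an alternative in Lemma 2.1(i), for $C$ at a point $z\in S$, with an alternative in Lemma 2.1(ii), for $Q$ at $Tz$. Thus $C$ has a Slater description $(f_i)$ at $z$ on an affine subspace $L$, and $Q$ has a Slater description $(g_j)$ at $Tz$ on $Y$. Together, the functions $f_i$ and $g_j\circ T|_L$ form a Slater description of $S$ on $L$ at $z$.

Let $\ell>0$ be a common Lipschitz constant of the $g_j$. For $x\in C$ we have $f_i(x)\le0$. We also have $g_j(Tx)\le\ell\,\mathrm d(Tx,Q)$, because $g_j\le0$ on $Q$. Hence $\rho(x)\le\ell\,\mathrm d(Tx,Q)$ for this description, and Proposition 3.1 gives (4).

**Conditions (b) and (c).** Put $H:=\overline{TV}$ in case (b) and $H:=Y$ in case (c). The linear subspace $H$ contains $TC$ and $Q$, and there are $z\in C$ and $\delta>0$ with $Tz+(\delta\mathbf B\cap H)\subseteq Q$.

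Let $x\in C$, $q\in Q$ and $t>\|Tx-q\|/\delta$. Then $q':=Tz+(Tx-q)/t$ belongs to $Q$, so
$$s:=\frac{x+tz}{1+t}\in C\quad\text{and}\quad Ts=\frac{q+tq'}{1+t}\in Q.$$
Therefore $\mathrm d(x,S)\le\|x-s\|\le t\|x-z\|$. Taking the infimum over $t$ and $q$ yields
$$\mathrm d(x,S)\le\frac{\|x-z\|}{\delta}\,\mathrm d(Tx,Q),$$
and (4) follows. □

### 4.2 The Relative Regularity Condition

In [13], the six conditions are derived from an abstract criterion, [13, Theorem 4.2]. We did not need that criterion, but Robinson's segment argument [12] proves it directly too. Inclusion (5) below is the relative regularity condition of [13] at $T\bar x$ on $V$. We need it only at this one point, whereas [13, Theorem 4.2] assumes it at $Tx$ for all $x\in\mathbf B(\bar x,r)\cap T^{-1}Q\cap V$, with a uniform bound on $\mu/\delta$.

**Theorem 4.2.** *Let $\bar x\in S$, and let $r,\delta,\mu,\eta,\nu>0$ satisfy*
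$$\delta\mathbf B\cap\overline{TV}\subseteq\mu T(\mathbf B\cap V)+Q-T\bar x, \tag{5}$$
$$\mathrm d(y,Q\cap\overline{TV})\le\eta\max\{\mathrm d(y,Q),\mathrm d(y,\overline{TV})\}\quad\text{for }y\in\mathbf B(T\bar x,r\|T\|/2), \tag{6}$$
$$\mathrm d(x,S)\le\nu\max\{\mathrm d(x,C),\mathrm d(x,T^{-1}Q\cap V)\}\quad\text{for }x\in\mathbf B(\bar x,r/2)\cap V. \tag{7}$$
*Then*
$$\mathrm d(x,S)\le\frac{\nu\eta(\mu+r/2)}{\delta}\,\mathrm d(Tx,Q)\quad\text{for each }x\in\mathbf B(\bar x,r/2)\cap C.$$

*Proof.* Let $x\in\mathbf B(\bar x,r/2)\cap C$, $q\in Q\cap\overline{TV}$ and $t>\|Tx-q\|/\delta$. By (5), we can write $(Tx-q)/t=q'-Tw$ with $q'\in Q$ and $w\in\mathbf B(\bar x,\mu)\cap V$. The point $s:=(x+tw)/(1+t)$ lies in $V$ and satisfies
$$Ts=\frac{q+tq'}{1+t}\in Q,\qquad\|x-s\|\le t\|x-w\|\le t(\mu+r/2).$$
Taking the infimum over $t$ and $q$ gives
$$\mathrm d(x,T^{-1}Q\cap V)\le\frac{\mu+r/2}{\delta}\,\mathrm d(Tx,Q\cap\overline{TV}).$$
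Since $x\in C$ and $Tx\in\overline{TV}$, the result follows from (7) and from (6) with $y=Tx$. □

## 5 Conclusions

All six sufficient conditions of [13, Theorem 4.3] follow from convexity, the Minkowski functional and elementary facts about finite-dimensional spaces. Choosing a weak Slater point with the fewest active constraints reduces the polyhedral part of the problem to the compactness estimate (3), and one convex combination does the rest. Under each of the six conditions, the argument gives the estimate (4) on the whole of $C$. We have not addressed Corollaries 4.3 and 4.4 of [13], which treat a generalized polyhedron $Q$ under additional hypotheses.

## References

[1] H. H. Bauschke, J. M. Borwein, W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, Math. Program. 86 (1999) 135-160.

[2] A. Beck, M. Teboulle, Convergence rate analysis and error bounds for projection algorithms in convex feasibility problems, Optim. Methods Softw. 18 (2003) 377-394.

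[3] D. P. Bertsekas, A note on error bounds for convex and nonconvex programs, Comput. Optim. Appl. 12 (1999) 41-51.

[4] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002) 441-453.

[5] A. Cegielski, S. Reich, R. Zalas, Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators, arXiv:1812.07450, 2018.

[6] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221-239.

[7] L. G. Gubin, B. T. Polyak, E. V. Raik, The method of projections for finding the common point of convex sets, USSR Comput. Math. Math. Phys. 7(6) (1967) 1-24.

[8] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263-265.

[9] C. Li, L. Meng, L. Peng, Y. Hu, J. C. Yao, Weak sharp minima for convex infinite optimization problems in normed linear spaces, SIAM J. Optim. 28 (2018) 1999-2021.

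[10] J. F. Peña, An easily computable upper bound on the Hoffman constant for homogeneous inequality systems, arXiv:2302.02193, 2023.

[11] S. M. Robinson, An application of error bounds for convex programming in a linear space, SIAM J. Control 13 (1975) 271-273.

[12] S. M. Robinson, Regularity and stability for convex multivalued functions, Math. Oper. Res. 1 (1976) 130-143.

[13] J. Wang, T. Gao, C. Li, X. Q. Yang, Relative regularity conditions and linear regularity properties for split feasibility problems in normed linear spaces, J. Math. Anal. Appl., article 127982, doi:10.1016/j.jmaa.2023.127982.

[14] J. H. Wang, Y. H. Hu, C. Li, J. C. Yao, Linear convergence of CQ algorithms and applications in gene regulatory network inference, Inverse Probl. 33 (2017) 055017.

[15] X. P. Zhao, K. F. Ng, C. Li, J. C. Yao, Linear regularity and linear convergence of projection-based methods for solving convex feasibility problems, Appl. Math. Optim. 78 (2018) 613-641.

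[16] X. Y. Zheng, Error bounds for set inclusions, Sci. China Ser. A 46 (2003) 750-763.
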